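# Short Proofs of Statistical Consistency and Generalization for Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning (CRL) trains a scoring function with a log-sum-exp loss and then uses it to rank items. Li, Wei, Yang and Ying (2026) proved that the excess contrastive risk controls the excess retrieval error. They also proved generalization bounds of order $\widetilde O(1/m+1/\sqrt n)$ for independent negatives and $\widetilde O(1/\sqrt m+1/\sqrt n)$ for shared negatives, with $n$ anchors and $m$ negatives. We give simpler proofs of these results. The calibration inequality follows, with the same constant, from one explicit update of the scoring function. The proof uses no optimal scoring function, density ratio or divergence. Both generalization bounds follow from one variance estimate and the bounded differences inequality on a finite net. As a by-product, the same update gives the optimal calibration constant, which is smaller by a factor of $\sqrt3$.

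## 1. Introduction

Many retrieval systems are trained by comparing related and unrelated examples. For an anchor $x\in\mathcal X$, a positive item is drawn from a distribution $p_x^+$ on $\mathcal Y$ and a negative item from $p_x^-$. Given a temperature $\tau>0$, CRL looks for a scoring function $s:\mathcal X\times\mathcal Y\to\mathbb R$ with small contrastive risk

$$
\mathcal L(s)=\mathbb E_x\,\mathbb E_{y\sim p_x^+}\,\tau\log\mathbb E_{y'\sim p_x^-}\exp\Big(\frac{s(x,y')-s(x,y)}{\tau}\Big).\tag{1}
$$

Retrieval is judged by a different quantity, the AUC-type criterion

$$
\mathcal E(s)=\mathbb E_x\,\mathbb E_{y\sim p_x^+,\,y'\sim p_x^-}\Big[\mathbb I[s(x,y)>s(x,y')]+\tfrac12\mathbb I[s(x,y)=s(x,y')]\Big].\tag{2}
$$

Two questions arise: whether a small value of (1) forces a large value of (2), and how well a finite sample estimates (1). Li et al. (2026a) answered both. Their central result, Theorem 3.4 of their paper, is

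$$
\mathcal E^*-\mathcal E(s)\le\sqrt{\tfrac2\tau\big(\mathcal L(s)-\mathcal L^*\big)},\qquad \mathcal E^*=\sup_s\mathcal E(s),\quad \mathcal L^*=\inf_s\mathcal L(s).\tag{3}
$$

It implies their consistency theorem (Theorem 3.1). Their Theorems 4.5 and 4.6 bound the generalization gap of deep networks. We reprove all four statements. The extension to other losses in their appendix is not treated here.

**The first contribution** is a direct proof of (3). The original proof finds the minimizers of $\mathcal L$ and writes the excess risk as a Kullback–Leibler divergence. It then computes $\mathcal E^*$, bounds the ranking regret by an $L_1$ distance through a case analysis, and applies Pinsker's and Jensen's inequalities. We compute neither optimum. We show that if some scoring function beats $s$ by $u$ in retrieval, then adding a multiple of the difference of their ranks to $s$ lowers the contrastive risk by at least $\tau u^2/2$. The complete proof, in Appendix B, consists of one exchange of variables and one use of the convexity of the exponential.

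**The second contribution** is a single proof of both generalization bounds. The original analysis treats independent negatives by a variational reformulation and algorithmic stability. It treats shared negatives by a second error decomposition and a contraction argument. Both parts use Rademacher complexity and Dudley's integral. None of these tools is needed, because sharing the negatives leaves the mean of the empirical risk unchanged, and each shared negative moves that risk by only $O(1/m)$.

### 1.1 Related Work

The standard route to a ranking regret bound passes through a formula for the regret relative to the Bayes ranking (Clémençon et al., 2008). Agarwal (2014) gave a short version of this route for strongly proper losses, and the proof of Li et al. (2026a) has the same structure. Li et al. (2026b) obtain a faster rate than (3) under a low-noise condition.

Our argument combines older ideas. The exchange of variables is the classical proof that a likelihood ratio maximizes AUC, which Li et al. (2026a) also use. We apply it to the distribution modeled by $s$, instead of the true one. The principle that a predictor is optimal for its own model is central to Gopalan et al. (2023). Turning a defect of a predictor into a loss-reducing update is the method of boosting (Schapire and Singer, 1999), and Błasiok et al. (2023) use it for probability calibration. The chord bound for the exponential goes back to Hoeffding (1963), and it also underlies a standard proof of Pinsker's inequality (Boucheron et al., 2013). We do not know of an earlier proof of (3) by a rank update, or of an earlier determination of its optimal constant.

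The ingredients of the generalization proof are all known, and our contribution there is their combination. Hu et al. (2020) use a bias estimate, a finite net and concentration for conditional stochastic optimization. An $O(1/m)$ bias for contrastive losses appears in Oko et al. (2025) and in Whiteley (2026), whose constant is better than ours. Wu et al. (2023) and van Elst and Ghoshdastidar (2024) apply bounded differences to contrastive losses. The net of weight matrices is the one used by Li et al. (2026a), following Long and Sedghi (2020).

## 2. Problem Formulation

Let $\mathcal X,\mathcal Y$ be measurable spaces, $p_{\mathcal X}$ the anchor distribution, and $p_x^\pm$ probability kernels. Scoring functions are measurable and real-valued.

| Symbol | Meaning |
|---|---|
| $\mathbb E^+$ | Expectation over $x\sim p_{\mathcal X}$ and $y\sim p_x^+$ |
| $Z_s(x)$ | The normalizer $\mathbb E_{y'\sim p_x^-}e^{s(x,y')/\tau}$ |
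| $\operatorname{sgn}$ | The sign function, with $\operatorname{sgn}0=0$ |
| $\lesssim$ | Inequality up to an absolute constant |

In this notation,

$$
\mathcal L(s)=\mathbb E^+\big[\tau\log Z_s(x)-s(x,y)\big].\tag{4}
$$

The infimum $\mathcal L^*$ runs over all $s$ for which this expectation is defined, so $\mathcal L^*\le\mathcal L(0)=0$. The excess risk $\mathcal L(s)-\mathcal L^*\in[0,\infty]$ makes sense exactly when $\mathcal L(s)>-\infty$.

Given i.i.d. positive pairs $(x_i,y_i)$ and negatives $y'_{ij}$, the empirical risk is

$$
\widehat{\mathcal L}(s)=\frac1n\sum_{i=1}^n\Big[\tau\log\Big(\frac1m\sum_{j=1}^m e^{s(x_i,y'_{ij})/\tau}\Big)-s(x_i,y_i)\Big].\tag{5}
$$

### 2.1 Supervised CRL (SCRL)

Here $p_x^+$ and $p_x^-$ are the laws of $y$ given $x$ and a positive or negative relevance label. Each anchor receives its own negatives, which are i.i.d. from $p_{x_i}^-$ given $x_i$. The $n$ tuples $(x_i,y_i,y'_{i1},\dots,y'_{im})$ are independent. We write $\mathcal L_{\rm S}$ and $\widehat{\mathcal L}_{\rm S}$ for (4) and (5).

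### 2.2 Self-supervised CRL (SSCRL)

Here $p_x^+$ is the conditional law of $y$ given $x$, and $p_x^-=p_{\mathcal Y}$ is the marginal law. One list $y'_1,\dots,y'_m$ is drawn i.i.d. from $p_{\mathcal Y}$, independently of the pairs, and $y'_{ij}=y'_j$ for every $i$. We write $\mathcal L_{\rm SS}$ and $\widehat{\mathcal L}_{\rm SS}$ for the two risks.

## 3. Statistical Consistency of CRL

The results of this section hold for arbitrary $p_x^\pm$, so they cover both settings.

### 3.1 Fisher consistency

**Theorem 3.1.** *Suppose that $\mathcal L^*$ is finite. Then every minimizer of $\mathcal L$ maximizes $\mathcal E$, and $\mathcal L(s_k)\to\mathcal L^*$ implies $\mathcal E(s_k)\to\mathcal E^*$.*

This is immediate from Theorem 3.2 below. Finiteness of $\mathcal L^*$ is implicit in Li et al. (2026a), and it is needed. If $p_x^+$ and $p_x^-$ have disjoint supports for half of the anchors, the risk can tend to $-\infty$ however the items of the other half are ranked.

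### 3.2 Calibration-style inequality

**Theorem 3.2.** *Every scoring function $s$ with $\mathcal L(s)>-\infty$ satisfies*

$$
\mathcal E^*-\mathcal E(s)\le\sqrt{\tfrac2\tau\big(\mathcal L(s)-\mathcal L^*\big)}.
$$

The proof is in Appendix B. It uses the *centered rank* of an item among the negatives,

$$
R_s(x,y)=\tfrac12\,\mathbb E_{y'\sim p_x^-}\operatorname{sgn}\big(s(x,y)-s(x,y')\big)\in[-\tfrac12,\tfrac12].
$$

Since $\mathbb I[a>0]+\frac12\mathbb I[a=0]=\frac12+\frac12\operatorname{sgn}a$, we have

$$
\mathcal E(s)=\tfrac12+\mathbb E^+R_s.\tag{6}
$$

Given a better scoring function $t$, we move $s$ in the direction $R_t-R_s$. By (6), the mean score of positive pairs rises at rate $\mathcal E(t)-\mathcal E(s)$. The normalizer $Z_s$ does not rise to first order. Hence the risk (4) falls.

**Remark 3.3.** Appendix E estimates the same update more carefully. It replaces $2/\tau$ by $2/(3\tau)$ and shows that this is optimal. Nothing else in the paper depends on that refinement.

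## 4. Generalization Analysis for CRL

We use the network class of Li et al. (2026a).

**Assumption 4.1.** The sets $\mathcal X,\mathcal Y$ lie in the Euclidean unit ball of $\mathbb R^{d_0}$. The scores are $s_w(x,y)=f_w(x)^\top f_w(y)$, where $f_w(v)=\sigma(W_L\sigma(\cdots\sigma(W_1v)))$ and $\sigma$ is the ReLU. The parameter $w=(W_1,\dots,W_L)$ ranges over the set $\mathcal W$ of tuples in which $W_l\in\mathbb R^{d_l\times d_{l-1}}$ has spectral norm at most $b_l$.

Fix any $\varepsilon>0$ and $\delta\in(0,1)$, and put

$$
B=\prod_{l=1}^L b_l^2,\qquad K=e^{2B/\tau},\qquad D=\sum_{l=1}^L d_ld_{l-1},\qquad \Lambda=D\log\Big(1+\frac{8LB}{\varepsilon}\Big)+\log\frac2\delta .
$$

Then $\|f_w(v)\|_2\le\sqrt B$ on the unit ball, and $|s_w|\le B$. In both settings we use the decomposition that Li et al. (2026a) use for SCRL:

$$
|\mathcal L(s_w)-\widehat{\mathcal L}(s_w)|\le\underbrace{|\mathcal L(s_w)-\mathbb E\widehat{\mathcal L}(s_w)|}_{\text{inner error}}+\underbrace{|\mathbb E\widehat{\mathcal L}(s_w)-\widehat{\mathcal L}(s_w)|}_{\text{outer error}}.\tag{7}
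$$

### 4.1 Generalization analysis for SCRL

**Estimation of the inner error.** This is the bias of the logarithm of a sample mean, so a variance controls it.

**Lemma 4.2.** *Under Assumption 4.1, in both settings and for all $w\in\mathcal W$,*

$$
0\le\mathcal L(s_w)-\mathbb E\widehat{\mathcal L}(s_w)\le\frac{\tau K(K-1)}m .
$$

**Estimation of the outer error.** We only need to know how far each independent part of the sample can move the empirical risk.

**Lemma 4.3.** *Let Assumption 4.1 hold. Suppose that the sample consists of independent blocks, and that replacing block $r$ changes $\widehat{\mathcal L}(s_w)$ by at most $c_r$ for every $w$. Then, with probability at least $1-\delta$,*

$$
\sup_{w\in\mathcal W}|\widehat{\mathcal L}(s_w)-\mathbb E\widehat{\mathcal L}(s_w)|\le2\varepsilon+\sqrt{\tfrac\Lambda2\textstyle\sum_rc_r^2}.
$$

Both lemmas are proved in Appendix C.

**Combining the two errors.** In SCRL the blocks are the $n$ tuples. Each bracket in (5) lies in $[-2B,2B]$, so $c_r=4B/n$ is admissible. Substituting the two lemmas into (7) proves the following.

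**Theorem 4.4.** *Under Assumption 4.1, with probability at least $1-\delta$,*

$$
\sup_{w\in\mathcal W}|\mathcal L_{\rm S}(s_w)-\widehat{\mathcal L}_{\rm S}(s_w)|\le\frac{\tau K(K-1)}m+B\sqrt{\frac{8\Lambda}n}+2\varepsilon .
$$

### 4.2 Generalization analysis for SSCRL

With shared negatives, the brackets in (5) are dependent. However, the $n$ pairs and the $m$ negatives form $n+m$ independent blocks, so the same two lemmas apply.

**Theorem 4.5.** *Under Assumption 4.1, with probability at least $1-\delta$,*

$$
\sup_{w\in\mathcal W}|\mathcal L_{\rm SS}(s_w)-\widehat{\mathcal L}_{\rm SS}(s_w)|\le\frac{\tau K(K-1)}m+B\sqrt{\frac{8\Lambda}n}+\tau(K-1)\sqrt{\frac{\Lambda}{2m}}+2\varepsilon .
$$

The proof is in Appendix D.1.

**Comparison with the original bounds.** Write $A_k=D\log(1+8kLB)$. Taking $\varepsilon=1/n$ in Theorem 4.4 and $\varepsilon=1/\min(m,n)$ in Theorem 4.5 gives

$$
\sup_w|\mathcal L_{\rm S}-\widehat{\mathcal L}_{\rm S}|\lesssim\frac{\tau K^2}m+B\,\frac{\sqrt{A_n}+\sqrt{\log(1/\delta)}}{\sqrt n}+\frac1n,\tag{8}
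$$

$$
\sup_w|\mathcal L_{\rm SS}-\widehat{\mathcal L}_{\rm SS}|\lesssim B\,\frac{\sqrt{A_n}+\sqrt{\log(1/\delta)}}{\sqrt n}+\frac{K^2B\sqrt{A_m}+K\tau\sqrt{\log(1/\delta)}}{\sqrt m}+\frac1n+\frac1m.\tag{9}
$$

These are Theorems 4.5 and 4.6 of Li et al. (2026a), with three small improvements. Their version of (8) has $K^4$ in place of $K^2$. Their version of (9) has $A_{K^2n}$ in place of $A_n$, and $K^2\tau\sqrt{\log(n/\delta)}$ in place of $K\tau\sqrt{\log(1/\delta)}$.

The final terms $1/n$ and $1/m$ also arise in their proofs, as $4/n$ and $4/m$, and are absorbed there into the symbol $\lesssim$. Appendix D.2 derives (8) and (9) and explains why we display these terms.

**Application to retrieval.** In either setting, let $\hat w$ minimize the empirical risk, and let $G$ be the right side of the corresponding theorem. With probability at least $1-\delta$ we have $\mathcal L(s_{\hat w})\le\inf_w\mathcal L(s_w)+2G$. Theorem 3.2 then gives

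$$
\mathcal E^*-\mathcal E(s_{\hat w})\le\sqrt{\tfrac2\tau\Big(2G+\inf_{w\in\mathcal W}\mathcal L(s_w)-\mathcal L^*\Big)}.
$$

## 5. Conclusion

The calibration inequality for CRL holds because any better ranking supplies a descent direction for the contrastive risk. The two generalization bounds share one bias estimate and differ only in how the sample splits into independent blocks. Since the descent argument needs no formula for a minimizer, it would be interesting to try it on contrastive losses whose minimizers have no closed form.

## A. Bounded differences and covering numbers

This appendix is used only for Section 4. The following proposition is the one result that the proofs for Sections 3 and 4 take from the literature.

**Proposition A.1** (McDiarmid, 1989). *Let $F$ be a measurable function of finitely many independent random variables. Suppose that changing the $r$-th variable changes $F$ by at most $c_r$. Then, for all $a>0$,*

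$$
\mathbb P(|F-\mathbb EF|>a)\le2\exp\big(-2a^2/\textstyle\sum_rc_r^2\big).
$$

**Lemma A.2.** *Under Assumption 4.1, there is a set $\mathcal C\subseteq\mathcal W$ with $|\mathcal C|\le(1+8LB/\varepsilon)^D$ such that every $w\in\mathcal W$ has some $w'\in\mathcal C$ with $\|s_w-s_{w'}\|_\infty\le\varepsilon/2$.*

*Proof.* Let $\rho=\varepsilon/(4LB)$. In the spectral-norm ball of radius $b_l$, choose a maximal set of matrices whose pairwise distances exceed $\rho b_l$. By maximality it is a $\rho b_l$-net. The balls of radius $\rho b_l/2$ around its points are disjoint and lie in the ball of radius $(1+\rho/2)b_l$. Comparing volumes shows that it has at most $(1+2/\rho)^{d_ld_{l-1}}$ points. Let $\mathcal C$ be the product of these nets.

Replace the matrices of $w$ by their nearest net points, one layer at a time. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, each replacement moves the output by at most $\rho\prod_lb_l=\rho\sqrt B$. Thus $\|f_w(v)-f_{w'}(v)\|_2\le L\rho\sqrt B$ on the unit ball. All outputs have norm at most $\sqrt B$, so $|s_w-s_{w'}|\le2L\rho B=\varepsilon/2$. ∎

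## B. Proof of Theorem 3.2

We may assume that $\mathcal L(s)$ is finite, so that $Z_s(x)<\infty$ for almost every $x$. Take any scoring function $t$ with $u:=\mathcal E(t)-\mathcal E(s)\ge0$, and put $h=R_t-R_s$. Then $|h|\le1$, and $\mathbb E^+h=u$ by (6).

Fix $x$ with $Z_s(x)<\infty$ and omit it from the notation. Let $y,y'$ be independent draws from $p_x^-$. Exchanging $y$ and $y'$ gives

$$
\mathbb E\big[e^{s(y)/\tau}R_t(y)\big]=\tfrac14\,\mathbb E\Big[\big(e^{s(y)/\tau}-e^{s(y')/\tau}\big)\operatorname{sgn}\big(t(y)-t(y')\big)\Big].
$$

The integrand on the right is at most $|e^{s(y)/\tau}-e^{s(y')/\tau}|$, with equality when $t=s$. Hence $\mathbb E[e^{s(y)/\tau}h(y)]\le0$.

Since $|h|\le1$, convexity gives $e^{uh}\le\cosh u+h\sinh u$. As $\sinh u\ge0$, it follows that

$$
Z_{s+\tau uh}=\mathbb E\big[e^{s(y)/\tau}e^{uh(y)}\big]\le Z_s\cosh u\le Z_s\,e^{u^2/2}.
$$

The update $\tau uh$ is bounded, so $\mathcal L(s+\tau uh)$ is finite. By (4),

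$$
\mathcal L^*\le\mathcal L(s+\tau uh)\le\mathcal L(s)+\frac{\tau u^2}2-\tau u\,\mathbb E^+h=\mathcal L(s)-\frac{\tau u^2}2 .
$$

Thus $u\le\sqrt{(2/\tau)(\mathcal L(s)-\mathcal L^*)}$. Taking the supremum over $t$ proves the theorem. ∎

## C. Proofs in Section 4.1

### C.1 Proof of Lemma 4.2

In both settings, the $m$ negatives of an anchor $x$ are conditionally i.i.d. from $p_x^-$. Call them $y'_1,\dots,y'_m$, and set

$$
V_j=\frac{e^{s_w(x,y'_j)/\tau}}{Z_{s_w}(x)}\in[K^{-1},K],\qquad V=\frac1m\sum_{j=1}^mV_j .
$$

The positive scores in (4) and (5) have the same mean. By linearity of expectation,

$$
\mathcal L(s_w)-\mathbb E\widehat{\mathcal L}(s_w)=\tau\,\mathbb E[-\log V].
$$

Given $x$, each $V_j$ has mean $1$ and second moment at most $K$. Hence $\mathbb EV=1$ and $\mathbb E(V-1)^2\le(K-1)/m$. Applying $\log a\le a-1$ to $a=V$ and to $a=1/V$ gives

$$
1-V\le-\log V\le\frac1V-1=(1-V)+\frac{(V-1)^2}V\le(1-V)+K(V-1)^2 .
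$$

Taking expectations proves the lemma. ∎

### C.2 Proof of Lemma 4.3

Let $\mathcal C$ be the net of Lemma A.2, and let $a=\sqrt{(\Lambda/2)\sum_rc_r^2}$. By Proposition A.1 and a union bound,

$$
\max_{w'\in\mathcal C}|\widehat{\mathcal L}(s_{w'})-\mathbb E\widehat{\mathcal L}(s_{w'})|\le a
$$

outside an event of probability at most $2|\mathcal C|e^{-\Lambda}\le\delta$.

If all scores move by at most $\varepsilon/2$, then each of the two terms in a bracket of (5) moves by at most $\varepsilon/2$. So passing from $w$ to its net point changes each of $\widehat{\mathcal L}$ and $\mathbb E\widehat{\mathcal L}$ by at most $\varepsilon$. The supremum over $\mathcal W$ is therefore at most $a+2\varepsilon$. ∎

## D. Proofs in Section 4.2

### D.1 Proof of Theorem 4.5

Replacing a positive pair changes one bracket in (5), so it changes $\widehat{\mathcal L}_{\rm SS}$ by at most $4B/n$.

Now replace one negative. For each $i$, the sum $\sum_je^{s_w(x_i,y'_j)/\tau}$ changes by at most $e^{B/\tau}-e^{-B/\tau}$. It is at least $me^{-B/\tau}$ both before and after the change. Its logarithm therefore changes by at most $(K-1)/m$, and $\widehat{\mathcal L}_{\rm SS}$ changes by at most $\tau(K-1)/m$.

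Thus Lemma 4.3 applies with

$$
\sum_rc_r^2=\frac{16B^2}n+\frac{\tau^2(K-1)^2}m .
$$

Substitute this bound and Lemma 4.2 into (7), and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

### D.2 Derivation of (8) and (9)

Take $\varepsilon=1/k$, where $k=n$ for (8) and $k=\min(m,n)$ for (9). If $8kLB<1$, the gap is at most $4B<1/k$ and there is nothing to prove.

Otherwise $A_k\ge\log2$, so $\Lambda\le2A_k+\log(1/\delta)$. This gives (8). For (9), use $A_k\le\min(A_m,A_n)$ and $\tau(K-1)\le\min(2BK,\tau K)$. In particular, the inner error is at most $2BK^2/m\lesssim K^2B\sqrt{A_m/m}$. ∎

**Remark D.1.** The final terms in (8) and (9) are dominated by the others once $B\ge k^{-1/2}$, since then $1/k\le B\sqrt{A_k/k}$. They cannot be omitted uniformly as $B\to0$, either here or in the original statements.

To see this, let $L=1$, $d_0=d_1=d$, $\tau=B$ and $\delta=1/2$. Let anchors and negatives be independent and uniform on the standard basis, with $y=x$. Choose $W_1$ to be $\sqrt B$ times the coordinate projection onto the sampled anchors. The empirical risk equals $-B$ with probability at least $1-nm/d$, while the population risk is at least $-2Bn/d$. Take $m=n$ large, then $d$ large, and then $B\to0$. The gap exceeds $B/2$ with high probability, but the bounds without their final terms become an arbitrarily small multiple of $B$.

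## E. Extension: the optimal calibration constant

**Theorem E.1.** *Theorem 3.2 holds with $2/(3\tau)$ in place of $2/\tau$. No smaller constant is valid for all distributions.*

We use the distributional transform (Rüschendorf, 2009): if a real random variable $T$ has distribution function $F$, and $\xi$ is independent of $T$ and uniform on $[0,1]$, then $F(T-)+\xi\,(F(T)-F(T-))$ is uniform on $[0,1]$.

*Proof.* Take $s,t,h,u$ as in Appendix B, with $u>0$. Fix $x$ with $Z_s(x)<\infty$, and let $y\sim p_x^-$. Apply the transform to $s(y)$ and to $t(y)$, and subtract $\frac12$. This gives variables $U_s,U_t$, each uniform on $[-\frac12,\frac12]$, whose conditional means given $y$ are $R_s(y)$ and $R_t(y)$.

For $c>0$, let $A=\{e^{s(y)/\tau}>c\}$ and $a=\mathbb P(A)$. On $A$ we have $U_s\ge\frac12-a$. Since $U_s$ is uniform, $A=\{U_s\ge\frac12-a\}$ up to a null set. For $\lambda>0$, the integral of $e^{2\lambda U_t}$ over an event of probability $a$ is largest when that event is $\{U_t\ge\frac12-a\}$. Jensen's inequality given $y$, followed by Cauchy–Schwarz, yields

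$$
\mathbb E[\mathbb I_Ae^{\lambda h}]\le\mathbb E[\mathbb I_Ae^{\lambda(U_t-U_s)}]\le\Big(\int_{1/2-a}^{1/2}e^{2\lambda v}\,dv\int_{1/2-a}^{1/2}e^{-2\lambda v}\,dv\Big)^{1/2}=\frac{\sinh(\lambda a)}\lambda\le a\,e^{\lambda^2/6}.
$$

The last step uses $\sinh z\le ze^{z^2/6}$ for $z\ge0$, which follows by comparing Taylor coefficients. Integrating over $c>0$ gives $Z_{s+\tau\lambda h}\le e^{\lambda^2/6}Z_s$. By (4),

$$
\mathcal L^*\le\mathcal L(s)+\tau\lambda^2/6-\tau\lambda u .
$$

The choice $\lambda=3u$ gives $\mathcal L(s)-\mathcal L^*\ge\frac32\tau u^2$. Taking the supremum over $t$ proves the inequality.

For optimality, take a single anchor and $\mathcal Y=[-\frac12,\frac12]$. Let $p^-$ be uniform, and let $p^+$ have density $r(y)=1+\theta y$ with $0<\theta<1$. For $s(y)=-\eta y$ with $\eta>0$ and $t(y)=y$, we have $h(y)=2y$. Hence $\mathcal E^*-\mathcal E(s)\ge\theta/6$, while $\mathcal L(s)\to0$ as $\eta\to0$.

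For any scoring function $g$ with $Z_g<\infty$, Jensen's inequality gives $\mathbb E^+\log\big(e^{g/\tau}/(Z_g\,r)\big)\le0$. Therefore

$$
-\mathcal L^*\le\tau\int r\log r\,dy=\tau\Big(\frac{\theta^2}{24}+O(\theta^4)\Big).
$$

Letting $\eta\to0$ and then $\theta\to0$ shows that any valid constant is at least $24/(36\tau)=2/(3\tau)$. ∎
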